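\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]

\title{\LARGE\bf A Converse Krasovskii Theorem for Time Delay Systems\\
and Exactness of Occupation Measure Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines which nonlinear Delay Differential Equations (DDEs) admit a Krasovskii functional of the original form $v(x(t))+\int\phi(x(s))\,ds$. A bounded time-varying delay has load $\kappa$ if it reads the past, in any order, with density at most $\kappa$. For a $C^1$ system with fading memory on a compact convex set, the functional exists if and only if the system is robustly stable under all such delays. The same holds without fading memory if finite networks of copies of the system are admitted. No uniform convergence rate or gain is assumed. The dual Linear Program (LP) in occupation measures has no relaxation gap for long-time averages over this class of delays. At load one, the standard delay-independent matrix inequality and Sum of Squares (SOS) tests are both necessary and sufficient. At higher loads, functionals of non-quadratic growth can be unavoidable.
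\end{abstract}

\section{Introduction}

This paper characterizes the DDEs
\begin{equation}\label{eq:dde}
\dot x(t)=f\big(x(t),x(t-\tau(t))\big)
\end{equation}
whose stability can be proved with Krasovskii's original functional \cite{kras,fridman},
\begin{equation}\label{eq:V}
V=v(x(t))+\kappa\int_{t-\tau(t)}^t\phi(x(s))\,ds .
\end{equation}
Here $\phi\ge0$, with $\kappa=1$ for a constant delay and $\kappa=1/(1-d)$ under a rate bound $\dot\tau\le d<1$. The functional decreases when
\begin{equation}\label{eq:test}
\nabla v(x)\cdot f(x,y)+\kappa\phi(x)-\phi(y)<0\qquad\text{for }(x,y)\ne0 .
\end{equation}
This condition is convex in $(v,\phi)$ and involves only $2n$ variables, which makes it suitable for SOS programming \cite{ppl}.

Miller, Korda, Magron and Sznaier \cite{mkms} developed the dual picture for peak estimation. Their LP imposes a Liouville equation on the joint distribution of the present and delayed states, and a consistency constraint between its two marginals. They ask when this relaxation is exact, and how consistency can be extended to time-varying delays. The present work starts from the observation that a constraint on marginals records how often past values are read, but not their order. We show that, over an infinite horizon and up to arbitrarily small perturbations, a system with fading memory loses nothing else in the relaxation.

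Existing converse theorems for nonlinear DDEs produce general functionals on the space of histories \cite{kras,kara,pepe}. For linear systems with a fixed delay, there are converses in classes of quadratic functionals with double integrals \cite{peetbliman,bajodek}. Neither kind yields the form \eqref{eq:V}. For linear $f$, quadratic $(v,\phi)$ and $\kappa=1$, condition \eqref{eq:test} is a Linear Matrix Inequality (LMI) that is conservative for constant delays \cite{bliman}. Verriest asked for a characterization of its feasibility \cite{verriest}. It is equivalent to a scaled small-gain condition \cite{zkt}, and Humpherys recently gave a criterion without auxiliary matrices \cite{humpherys}.

The closest results in spirit are the necessity theorems of linear robust control \cite{dahleh,megretski,shamma}. They show that small-gain tests are exact against all time-varying operators of bounded norm on a prescribed signal space. Here the system is nonlinear, the uncertainty is a pure delay apart from a small margin, and no signal space is prescribed.

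The following results are obtained:
\begin{itemize}
\item A converse theorem for \eqref{eq:test} for nonlinear systems (Theorem \ref{thm:main}, the main result)
\item A consistency constraint for time-varying delays whose stationary LP has no relaxation gap (Theorem \ref{thm:gap})
\item Exact LMI, $L^q$ small-gain and SOS stability tests (Theorems \ref{thm:lmi}, \ref{thm:rankone} and \ref{thm:sos})
\end{itemize}
Necessity is always with respect to delays that may reorder the past. It is not claimed for the smaller class of rate-bounded delays, and the finite-horizon conjecture of \cite{mkms} for one fixed delay is not addressed.

Section \ref{sec:prelim} defines the load of a delay. Section \ref{sec:lp} treats the stationary LP, and Section \ref{sec:converse} presents the converse theorem. Sections \ref{sec:linear} and \ref{sec:sos} specialize to linear and polynomial systems. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} lists open questions. Appendices \ref{app:lin}--\ref{app:pair} prove the three lemmas behind the converse theorem.

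\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, $1_E$ for the indicator of $E$, and $X^\delta$ for the closed $\delta$-neighborhood of $X$. The Lie derivative is $\Lie_fv(x,y)=\nabla v(x)\cdot f(x,y)$. Positive constants $c,C$ may change between occurrences.

\subsection{Measure Theory}

All sets and maps are Borel. Lebesgue measure is $\lambda$, its restriction to $E$ is $\lambda_E$, and $\sigma_\#$ denotes pushforward. The finite nonnegative measures on $X$ form the cone $\mathcal M_+(X)$. The marginals of $\mu\in\mathcal M_+(X^2)$ are $\pi^x_\#\mu$ and $\pi^y_\#\mu$.

Let $E$ and $U$ have finite measure, with $\lambda(U)>0$. To \textbf{spread} $E$ over $U$ is to choose $\sigma:E\to U$ with $\sigma_\#\lambda_E=(\lambda(E)/\lambda(U))\lambda_U$. Such a map exists because $\lambda$ has no atoms.

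\subsection{Time Delay Systems}

A \textbf{network} consists of $m\ge1$ copies of \eqref{eq:dde}, called units, each of which may read the past of any unit. For an interval $J$, let $\Gamma_J=\{1,\dots,m\}\times J$, with Lebesgue measure on each copy. A \textbf{source map} has the form
\[
\sigma(i,t)=\big(j(i,t),\,t-\tau(i,t)\big),\qquad t\ge0,\quad 0\le\tau(i,t)\le\bar\tau,
\]
for some finite $\bar\tau$ depending on $\sigma$. A trajectory $x:\Gamma_{[-\bar\tau,\infty)}\to\R^n$ is bounded for $t\le0$, locally Lipschitz for $t\ge0$, and obeys
\begin{equation}\label{eq:net}
\dot x=f(x,x\circ\sigma)+w
\end{equation}
almost everywhere, where $w$ is a disturbance. The \textbf{single equation} is the case $m=1$.

\begin{defn}
A source map has \textbf{load} $\kappa\ge1$ if $\sigma_\#\lambda\le\kappa\lambda$.
\end{defn}

An absolutely continuous delay with $\dot\tau\le d$, where $0\le d<1$, has load $1/(1-d)$. A channel that cuts a signal into packets and delivers them in a different order has load one. Load $\kappa$ implies, for every $\phi\ge0$, that
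\begin{equation}\label{eq:load}
\int_{\Gamma_{[0,T]}}\phi(x\circ\sigma)\le\kappa\int_{\Gamma_{[-\bar\tau,T]}}\phi(x).
\end{equation}
The slack in \eqref{eq:load} takes the place of the integral term of \eqref{eq:V}.

\section{Stationary Measure Program}\label{sec:lp}

This section identifies the quantity computed by the time-independent form of the LP of \cite{mkms}.

\subsection{Assumptions}

Two assumptions are in force throughout:
\begin{itemize}
\item[A1] The set $X\subset\R^n$ is compact and convex, with $0$ in its interior;
\item[A2] The map $f:\R^{2n}\to\R^n$ is $C^1$, and $f(0,0)=0$.
\end{itemize}
Set $A=\partial_xf(0,0)$ and $B=\partial_yf(0,0)$. The following fading-memory assumption is used only where stated:
\begin{itemize}
\item[A3] For every input $y(\cdot)$ in $X$, solutions of $\dot x=f(x,y)$ that start in $X$ remain there, and any two satisfy $|x(t)-x'(t)|\le Ce^{-ct}|x(0)-x'(0)|$, with constants independent of $y$.
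\end{itemize}
For example, A3 holds for $f=Ax+g(y)$ with $A$ Hurwitz and $g$ bounded, on any sufficiently large Lyapunov ellipsoid of $A$. Under A3, if $\dot x=f(x,y)+w$ and $\dot{\bar x}=f(\bar x,y)$ with $x,\bar x,y$ in $X$, the nonlinear variation-of-constants formula gives
\begin{equation}\label{eq:fading}
|x(t)-\bar x(t)|\le Ce^{-ct}+C\int_0^te^{-c(t-s)}|w(s)|\,ds .
\end{equation}

\subsection{Measure Program}

Given $p\in C(X)$, let $P^*_\delta$ be the supremum of
\[
\limsup_{T\to\infty}\frac1{mT}\int_{\Gamma_{[0,T]}}p(x)
\]
over all $m$, all source maps of load $\kappa+\delta$, and all trajectories in $X$ with $|w|\le\delta$. The worst-case robust average is $P^*=\lim_{\delta\downarrow0}P^*_\delta$. Its relaxation is
\begin{subequations}\label{eq:meas}
\begin{align}
p^*=\sup\ &\inp{p(x)}{\mu}\\
&\inp1\mu=1,\qquad \inp{\Lie_fv}{\mu}=0\quad\forall v\in C^1(\R^n)\\
&\pi^y_\#\mu+\nu=\kappa\,\pi^x_\#\mu\label{eq:cons}\\
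&\mu\in\mathcal M_+(X^2),\quad\nu\in\mathcal M_+(X).
\end{align}
\end{subequations}
The Dirac measure at the origin is feasible. At $\kappa=1$, constraint \eqref{eq:cons} equates the two marginals, which is the stationary form of the consistency constraint of \cite{mkms}.

\subsection{Function Program}

Program \eqref{eq:meas} has the dual
\begin{subequations}\label{eq:fun}
\begin{align}
d^*=\inf\ &\gamma\\
&p(x)+\Lie_fv+\kappa\phi(x)-\phi(y)\le\gamma\qquad\forall(x,y)\in X^2\label{eq:funlie}\\
&v\in C^1(\R^n),\quad\phi\in C(X),\quad\phi\ge0 .
\end{align}
\end{subequations}

\begin{thm}\label{thm:gap}
Under A1--A2, $P^*=p^*=d^*$. Under A3, this remains true when $P^*$ is defined with $m=1$ only.
\end{thm}
\begin{proof}
The value $d^*$ is the infimum over $(v,\phi)$ of the maximum, over probability measures on $X^2$, of the integral of the left side of \eqref{eq:funlie}. Sion's minimax theorem exchanges the two operations and gives $d^*=p^*$, as in the undelayed case \cite{tgd}. Integrating \eqref{eq:funlie} along a trajectory and using \eqref{eq:load} gives $P^*_\delta\le\gamma+\delta\max_X|\nabla v|+\delta\max_X\phi$. Hence $P^*\le d^*$.

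It remains to realize a feasible $\mu$. We approximate it by closed curves, in the manner of Ma\~n\'e \cite{mane}. Fix $\delta,\eta>0$, partition $X$ into finitely many cells $Z$ of diameter at most $\eta$, and choose $y_Z\in Z$. Disintegrate $\mu=\rho(dx)\mu_x(dy)$ and put $b(x)=\int f(x,y)\,\mu_x(dy)$, so that $\operatorname{div}(b\rho)=0$. The superposition principle \cite[Theorem 8.2.1]{ags} gives a random curve $\zeta:[0,1]\to X$ with $\dot\zeta=b(\zeta)$, whose law at each time is $\rho$.

The matrix $\Pr(\zeta(0)\in Z,\ \zeta(1)\in Z')$ is balanced: each row sum equals the corresponding column sum. It is therefore a limit of balanced rational probability matrices $(m_{ZZ'}/m)$ with the same support and $m\to\infty$. Draw $m_{ZZ'}$ independent curves from each conditional law. By the law of large numbers and \eqref{eq:cons}, for large $m$ there are curves $\zeta_1,\dots,\zeta_m$ with
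\begin{equation}\label{eq:sample}
\frac1m\sum_i\int_0^1p(\zeta_i)\ge\inp p\mu-\eta,\qquad
\sum_i\int_0^1\mu_{\zeta_i(t)}(Z)\,dt\le\Big(\kappa+\frac\delta2\Big)\sum_i\lambda\{\zeta_i\in Z\}\quad\forall Z .
\end{equation}
If $\rho(Z)=0$, both sides of the second inequality vanish almost surely. Balance gives a permutation $i\mapsto i^+$ such that $\zeta_i(1)$ and $\zeta_{i^+}(0)$ share a cell.

Cut $[0,1]$ into intervals $J$ of length at most $\eta$. Inside each $J$, put $y_i=y_Z$ for a duration $\int_J\mu_{\zeta_i(t)}(Z)\,dt$. Then $\zeta_i(0)+\int_0^tf(\zeta_i,y_i)=\zeta_i(t)+O(\eta)$. Add to the left side a linear function of size $O(\eta)$ so that it ends at $\zeta_{i^+}(0)$. Multiply the resulting curves by a common factor $1-O(\eta)$ so that they lie in $X$, and call them $x_i$. They satisfy $x_i=\zeta_i+O(\eta)$ and $\dot x_i=f(x_i,y_i)+O(\eta)$.

Let unit $i$ follow $x_i$, then $x_{i^+}$, and so on. In each unit time step, spread the set $\{y=y_Z\}$ over the set $\{\zeta\in Z\}$ of the preceding step; the first step serves as history. By \eqref{eq:sample}, this is a periodic trajectory of \eqref{eq:net} with load $\kappa+\delta/2$ and $w=O(\eta)$. Letting $\eta\to0$ gives $P^*_\delta\ge\inp p\mu$.

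Under A3, concatenate $k$ periods of the input of each unit, and drive one copy of $\dot x=f(x,y)$ periodically with the result. By \eqref{eq:fading}, the solution is within $O(\eta)$ of the copied curves, except on $m$ intervals per period whose lengths do not depend on $k$. Define the source map as before, using the preceding period with these intervals removed. For large $k$ it has load $\kappa+\delta$, and the removed intervals contribute arbitrarily little to the average.
\end{proof}

\section{Converse Krasovskii Theorem}\label{sec:converse}

Theorem \ref{thm:gap} yields certificates only up to an additive error, which cannot prove stability. This section obtains a strict inequality all the way down to the equilibrium.

\subsection{Robust Stability and Krasovskii Pairs}

A \textbf{$\delta$-solution} is a trajectory of \eqref{eq:net}, possibly defined only up to a finite time, with $|w|\le\delta(|x|+|x\circ\sigma|)$.

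\begin{defn}\label{def:robust}
The single equation is \textbf{robustly stable at load $\kappa$} if there is $\delta>0$ such that, for each source map of load $\kappa+\delta$ with $m=1$:
\begin{itemize}
\item[S1] For each $\eps>0$ there is $\eps'>0$ such that every $\delta$-solution with $|x|\le\eps'$ for $t\le0$ has $|x|\le\eps$ wherever it is defined;
\item[S2] Every $\delta$-solution that is defined for all time and lies in $X^\delta$ tends to zero.
\end{itemize}
The networks are robustly stable at load $\kappa$ if this holds for all $m$ with one $\delta$.
\end{defn}

Both $\eps'$ and the speed of convergence may depend arbitrarily on the source map.

\begin{defn}\label{def:pair}
A \textbf{Krasovskii pair} of degree $q\in(1,\infty)$ at load $\kappa$ consists of $v\in C^1$ and $\phi\in C^0$, defined near $X$, such that $v(0)=0$, $v(x)\ge c|x|^q$ near the origin, and
\begin{subequations}
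\begin{align}
&|\nabla v(x)|\le C|x|^{q-1},\qquad|\phi(x)|\le C|x|^q&&\forall x\in X\label{eq:K1}\\
&\Lie_fv+\kappa\phi(x)-\phi(y)\le-c(|x|^q+|y|^q)&&\forall(x,y)\in X^2.\label{eq:K2}
\end{align}
\end{subequations}
\end{defn}

Setting $x=0$ in \eqref{eq:K2} shows that $\phi(y)\ge c|y|^q$ on $X$. Under A3, one also has $v(x)\ge c|x|^q$ on all of $X$; see the end of Appendix \ref{app:pair}.

\begin{thm}\label{thm:main}
Assume A1--A2 and let $\kappa\ge1$. The following are equivalent:
\begin{itemize}
\item[(i)] There is a Krasovskii pair at load $\kappa$, of some degree $q\in(1,\infty)$;
\item[(ii)] The networks are robustly stable at load $\kappa$.
\end{itemize}
If A3 holds or $f$ is linear, they are also equivalent to:
\begin{itemize}
\item[(iii)] The single equation is robustly stable at load $\kappa$.
\end{itemize}
\end{thm}

\subsection{From Stability to a Functional}

Let $\Omega$ be a finite disjoint union of compact intervals. A \textbf{delay operator} of load $\kappa$ on $\Omega$ is a map $Rx=1_D\,(x\circ\sigma)$, where $D\subset\Omega$, $\sigma:D\to\Omega$ and $\sigma_\#\lambda_D\le\kappa\lambda$. It need not be causal. Its norm on $L^q$ is at most $\kappa^{1/q}$. A \textbf{loop} is a Lipschitz curve $x:[0,T]\to X$ with $x(0)=x(T)=0$, for any $T>0$.

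The first lemma extracts the exponent $q$ from qualitative stability. The second passes from the linearization to all of $X$. The third constructs the pair.

\begin{lem}\label{lem:lin}
If the single equation is robustly stable at load $\kappa$, then $A$ is Hurwitz, and there are $q\in(1,\infty)$ and $G<\infty$ such that
\begin{equation}\label{eq:lingain}
\|e\|_q\le G\,\|\dot e-Ae-BRe\|_q
\end{equation}
for every $\Omega$, every delay operator $R$ of load $\kappa$, and every Lipschitz $e$ vanishing at the left endpoints of $\Omega$.
\end{lem}
\begin{proof}This is shown in Appendix \ref{app:lin}.\end{proof}

\begin{lem}\label{lem:nonlin}
Let $A$ be Hurwitz, and let \eqref{eq:lingain} hold with exponent $q$ at a load $\kappa_1>\kappa$. Assume either (ii), or (iii) together with A3. Then there is $C$ such that
\begin{equation}\label{eq:gain}
\|x\|_q\le C\,\|\dot x-f(x,Rx)\|_q
\end{equation}
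for all loops $x$ and all delay operators $R$ of load $\kappa$.
\end{lem}
\begin{proof}This is shown in Appendix \ref{app:nonlin}.\end{proof}

\begin{lem}\label{lem:pair}
Let $A$ be Hurwitz. If \eqref{eq:gain} holds, there is a Krasovskii pair of degree $q$ at load $\kappa$. If $f$ is linear and \eqref{eq:lingain} holds at load $\kappa$, there is such a pair on $X=\R^n$, with $\phi(sx)=|s|^q\phi(x)$ for all $s\in\R$.
\end{lem}
\begin{proof}This is shown in Appendix \ref{app:pair}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (i). Replacing $f$ by $f+w$ with $|w|\le\delta(|x|+|y|)$, and $\kappa$ by $\kappa+\delta$, changes the left side of \eqref{eq:K2} by at most $C\delta(|x|^q+|y|^q)$. For small $\delta$, continuity away from the origin extends the perturbed inequality, with a smaller $c$, to $X^\delta\times X^\delta$. It also gives $\phi\ge0$ on $X^\delta$. By \eqref{eq:load}, every $\delta$-solution in $X^\delta$ satisfies
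\[
\sum_iv(x(i,T))+c\int_{\Gamma_{[0,T]}}|x|^q\le\sum_iv(x(i,0))+(\kappa+\delta)\int_{\Gamma_{[-\bar\tau,0]}}\phi(x).
\]
Taking $T$ to be the first exit time from a small ball proves S1. Since $v$ and $\dot x$ are bounded, Barbalat's lemma proves S2. Thus (i) implies (ii), which includes (iii).

Conversely, (iii) with margin $\delta$ implies robust stability at load $\kappa_1=\kappa+\delta/2$. Apply Lemma \ref{lem:lin} at that load. If (ii) or A3 holds, Lemmas \ref{lem:nonlin} and \ref{lem:pair} give (i). If $f$ is linear, Lemma \ref{lem:pair} applies directly.
\end{proof}

\section{Linear Systems}\label{sec:linear}

This section turns Theorem \ref{thm:main} into explicit tests for $f=Ax+By$.

\subsection{Load One}

\begin{thm}\label{thm:lmi}
A linear equation is robustly stable at load one if and only if there are $P,Q\succ0$ with
\begin{equation}\label{eq:lmi}
\begin{bmatrix}A^\top P+PA+Q&PB\\B^\top P&-Q\end{bmatrix}\prec0 .
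\end{equation}
Moreover, for any $f$ satisfying A2, one may take $q=2$ in Theorem \ref{thm:main} when $\kappa=1$.
\end{thm}
\begin{proof}
A solution of \eqref{eq:lmi} gives the pair $(x^\top Px,\,x^\top Qx)$.

Conversely, Lemmas \ref{lem:lin} and \ref{lem:pair} show that $A$ is Hurwitz and give a pair $(v,\phi)$ on $\R^n$. Any symmetric solution of \eqref{eq:lmi} then has $P,Q\succ0$. If there is none, separation gives a nonzero $\Sigma\succeq0$ orthogonal to the matrix in \eqref{eq:lmi} for all symmetric $P,Q$. Let $(x,y)$ be centered Gaussian with covariance $\Sigma$. Varying $Q$ shows that $x$ and $y$ have the same law. Varying $P$ shows that $W=\mathbb E[(Ax+By)x^\top]$ is skew-symmetric. For each mollification $\tilde v$ of $v$, Gaussian integration by parts gives
\[
\mathbb E\,\Lie_f\tilde v=\sum_{i,j}W_{ij}\,\mathbb E\,\partial_i\partial_j\tilde v(x)=0 .
\]
Hence $\mathbb E\,\Lie_fv=0$ by \eqref{eq:K1}. Taking expectations in \eqref{eq:K2} gives $0<0$, a contradiction.

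For nonlinear $f$ satisfying (iii), the same argument gives \eqref{eq:lmi} for the linearization. Put $d=\dot e-Ae-BRe$. By strictness, for some $\kappa_1>1$,
\[
\tfrac{d}{dt}(e^\top Pe)\le-c|e|^2-\kappa_1e^\top Qe+(Re)^\top Q(Re)+2e^\top Pd .
\]
Integration yields \eqref{eq:lingain} with $q=2$ at load $\kappa_1$. Lemmas \ref{lem:nonlin} and \ref{lem:pair} preserve this exponent.
\end{proof}

\subsection{One Delayed Channel}

Let $B=\mathbf b\mathbf c^\top\ne0$ and $h(t)=\mathbf c^\top e^{At}\mathbf b$ for $t\ge0$. Write $\|h\|_{q\to q}$ for the norm of convolution with $h$ on $L^q(\R)$.

\begin{thm}\label{thm:rankone}
This equation is robustly stable at load $\kappa$ if and only if $A$ is Hurwitz and
\begin{equation}\label{eq:smallgain}
\kappa^{1/q}\,\|h\|_{q\to q}<1\qquad\text{for some }q\in(1,\infty).
\end{equation}
Each such $q$ is the degree of a Krasovskii pair.
\end{thm}
\begin{proof}
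Under \eqref{eq:smallgain}, the function $d=\dot e-Ae-BRe$ satisfies
\[
\|\mathbf c^\top e\|_q\le\kappa^{1/q}\|h\|_{q\to q}\|\mathbf c^\top e\|_q+C\|d\|_q .
\]
This gives \eqref{eq:lingain}, and Lemma \ref{lem:pair} applies.

Conversely, take the pair on $\R^n$ from Lemmas \ref{lem:lin} and \ref{lem:pair}. Let $y_0$ minimize $\phi$ on $\{\mathbf c^\top y=1\}$, with value $\alpha>0$. Then $\phi(x)\ge\alpha|\mathbf c^\top x|^q$. For bounded, compactly supported $u$, integrate \eqref{eq:K2} along the solution from rest with input $u(t)y_0$. The result is $\kappa\alpha\|h*u\|_q^q\le(\alpha-c|y_0|^q)\|u\|_q^q$.
\end{proof}

The case $q=2$ is the familiar test $\|\hat h\|_{H^\infty}<\sqrt{1-d}$, and $q=\infty$ corresponds to the test $\|h\|_{L^1}<1$. Section \ref{ex:degree} shows that intermediate exponents are needed.

\section{Moment-SOS Program}\label{sec:sos}

Semidefinite programming requires polynomial data:
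\begin{itemize}
\item[A4] The map $f$ is polynomial, and $X=\{g_k\ge0\ \forall k\}$ for finitely many polynomials with $g_k(0)>0$ that generate an Archimedean quadratic module.
\end{itemize}
Let $\mathcal Q$ be the quadratic module generated by the $g_k(x)$ and $g_k(y)$. For polynomial $p$, polynomial approximation and Putinar's theorem \cite{putinar} show that the SOS restrictions of \eqref{eq:fun} converge to $d^*$, and hence to $P^*$. For stability at load one, a finite degree suffices.

\begin{thm}\label{thm:sos}
Assume A4 and $\kappa=1$. Conditions (i) and (ii) hold if and only if there are $c>0$ and polynomials $v,\phi$ without constant or linear terms such that
\begin{equation}\label{eq:sos}
\nabla^2v(0)\succ0,\qquad\phi(y)-\phi(x)-\Lie_fv-c(|x|^2+|y|^2)\in\mathcal Q .
\end{equation}
\end{thm}
\begin{proof}
A solution of \eqref{eq:sos} is a Krasovskii pair. Conversely, Theorem \ref{thm:lmi} gives a pair $(v_1,\phi_1)$ of degree two on $X$. The LMI for the linearization gives quadratic forms $(v_2,\phi_2)$ that are a pair for $f$ on a ball $\{|x|\le r\}\subset X$.

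Take $K>1$ large and then $\eps>0$ small. Choose a smooth radial $\chi$ with values in $[0,1]$, equal to one near $0$, vanishing for $|x|\ge r/K$, and with $|\nabla\chi|\le\eps/|x|$. Put $v=v_1+\chi(v_2-v_1)$ and $\phi=\phi_1+\chi(\phi_2-\phi_1)$. The bounds \eqref{eq:K1} and $\phi\ge c|x|^2$ hold independently of $K$ and of $\eps\le1$. For large $K$, they imply \eqref{eq:K2} where $|y|\ge K|x|$. Elsewhere, the left side of \eqref{eq:K2} is a convex combination of those of the two pairs, plus
\[
(v_2-v_1)(x)\,\nabla\chi(x)\cdot f(x,y)+(\chi(x)-\chi(y))(\phi_2-\phi_1)(y).
\]
The second pair has nonzero weight only when $|x|,|y|\le r$. Since $|\chi(x)-\chi(y)|\le\eps\,\big|\log(|y|/|x|)\big|$, the displayed remainder is at most $C_K\eps|x|^2$. So $(v,\phi)$ is a pair that is quadratic near the origin.

Next we approximate with weights, as in \cite{peet}. Approximate $(v-v_2)/|x|^2$ in $C^1(X)$ and $(\phi-\phi_2)/|x|^2$ in $C(X)$ by polynomials $s_1,s_2$. Then $(v_2+|x|^2s_1,\ \phi_2+|x|^2s_2)$ is a polynomial pair. After decreasing $c$, the polynomial in \eqref{eq:sos} is nonnegative on $X^2$, vanishes only at the origin, and has a positive definite Hessian there. By \cite[Theorem 2.3]{marshall}, a nonnegative polynomial belongs to an Archimedean quadratic module if at each of its zeros all defining inequalities are strict and its Hessian is positive definite. This gives \eqref{eq:sos}.
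\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A System without Fading Memory}

Assumption A3 cannot simply be dropped from the equivalence with (iii). Let $f(x,y)=-x(1+xy)$ and $X=[-1,1]$. The field vanishes at $(1,-1)$ and $(-1,1)$. Adding \eqref{eq:K2} at these points gives $(\kappa-1)(\phi(1)+\phi(-1))<0$, so no pair exists.

The single equation is nevertheless robustly stable at every load. Take $\delta$ small. A $\delta$-solution in $X^\delta$ cannot keep $|x|>1/2$ forever: its sign would be constant, $xy$ would eventually be positive, and $|x|$ would decrease at a fixed rate. Where $|x|\le1/2$, one has $\frac d{dt}|x|\le-|x|/3+\delta(|x|+|y|)$. This interval is therefore invariant, and Halanay's inequality \cite{fridman} gives S1 and S2.

\subsection{A System Requiring Non-Quadratic Growth}\label{ex:degree}

Let $\kappa=1.4$ and consider
\[
\dot x_1=-x_1+0.9y_1,\qquad\dot x_2=-x_2+\omega x_3+1.6y_2,\qquad\dot x_3=-\omega x_2-x_3 .
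\]
For $y=(s,0,0)$, inequality \eqref{eq:K2} at $x=0.9y$ gives $1.4\,\phi(0.9y)\le\phi(y)$. Iterating and using $\phi\ge c|y|^q$ forces $1.4\cdot0.9^q\le1$. Every pair thus has $q>3$.

The two blocks have impulse responses $h_1=0.9e^{-t}$ and $h_2=1.6e^{-t}\cos\omega t$. As $\omega\to\infty$, $\|h_2\|_{2\to2}\to0.8$ and $\|h_2\|_{L^1}\to3.2/\pi>1$. By the Riesz--Thorin theorem, for large $\omega$,
\[
\kappa\|h_1\|_{4\to4}^4=1.4\cdot0.9^4<1,\qquad\kappa\|h_2\|_{4\to4}^4\le1.4\,(0.8\cdot3.2/\pi)^2+o(1)<1 .
\]
Theorem \ref{thm:rankone} gives a pair of degree four for each block, and their sum is a pair for the system. Since $\liminf_{q\to\infty}\|h_2\|_{q\to q}\ge\|h_2\|_{L^1}>1$, robust stability fails at large loads. So a test that ignores the load, such as Razumikhin's, cannot certify this robust stability either.

\section{Conclusion}\label{sec:conclusion}

Krasovskii's original functional and the stationary occupation measure LP were shown to be exact for robust analysis under delays of bounded load. One copy of the system suffices under fading memory, and finite networks suffice in general. The proofs give no bound on the SOS degree in Theorem \ref{thm:sos}, nor on the size of a destabilizing delay when no pair exists. Both bounds remain to be found.

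\appendix

\section{Gain of the Linearization}\label{app:lin}

This appendix proves Lemma \ref{lem:lin}. The exponent arises as the rate at which amplitude can be traded for duration. This is analogous to the appearance of $\ell_q$ in Krivine's theorem \cite{krivine}, which is not used.

\subsection{Reduction to the Linear System}

Let $2\delta$ be a margin in Definition \ref{def:robust}. In a small ball, $\delta$-solutions for $Ax+By$ are $2\delta$-solutions for $f$. By S1, a small multiple of any given linear $\delta$-solution never leaves that ball. By S2, all linear $\delta$-solutions of load $\kappa+\delta$ therefore tend to zero.

If $A$ were not Hurwitz, $A+\delta I$ would have an eigenvalue in the open right half-plane. By Rouch\'e's theorem, $\det(sI-A-\delta I-Be^{-s\tau})$ would have a zero there for large constant $\tau$, giving a growing solution. So $A$ is Hurwitz.

On each interval of $\Omega$, let $Hu$ solve $\dot e=Ae+u$ from zero. Put $\Theta_N=(HBR)^NH$ for $N\ge0$, where $R$ has load $\kappa$. Its norm on each $L^q$ is at most $C^{N+1}$, uniformly in $\Omega$ and $R$. Fix $\beta>1$ with $(\beta-1)\|B\|\le\delta$.

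Call $(a,b)\in(0,\infty)^2$ a \textbf{move} if there are $\Omega,R,N$, sets $E,F\subset\Omega$, and a function $u$ such that
\[
|u|\le1_E,\qquad\lambda(F)=4b\,\lambda(E)>0,\qquad\delta\beta^N|\Theta_Nu|\ge2a\ \text{ on }F .
\]

\subsection{Executing a Move}

Suppose that a linear $\delta$-solution and its source map have been constructed up to some time. Suppose also that $|x|\ge\alpha>0$ on a set $U$ that has not yet been read, with $\lambda(U)=V\ge\lambda(E)$. We continue the solution so that $|x|\ge a\alpha$ on a new unread set of measure $bV$.

Replace the data of the move by $\lfloor V/\lambda(E)\rfloor$ disjoint copies. Then $\lambda(E)\le V$ and $\lambda(F)\ge2bV$. On the future time axis, place an idle interval followed by copies $\Omega_0,\dots,\Omega_N$ of $\Omega$, in this order, with all component intervals separated by gaps of length $g$. Define the source map and the disturbance as follows.
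\begin{itemize}
\item On the idle interval, take $\sigma(t)=t$ and $w=0$.
\item Spread the copy of $E$ in $\Omega_0$ over $U$, and take $w=\pm\delta\alpha u$ there.
\item On the copy of $D$ in $\Omega_j$, $j\ge1$, read $\Omega_{j-1}$ as prescribed by $R$, and take $w=(\beta-1)B(x\circ\sigma)$.
\item Spread all remaining new times over the idle interval, with $w=0$.
\end{itemize}
The disturbances are admissible, because $|x\circ\sigma|\ge\alpha$ on $E$. The load is $\kappa+\delta$ if the idle interval is long enough.

The two signs give two solutions that agree on $U$ and on the idle interval. Their half-difference $z$ starts from zero and obeys $\dot z=Az+\delta\alpha u$ on $\Omega_0$. It obeys $\dot z=Az+\beta BR(z|_{\Omega_{j-1}})$ on $\Omega_j$, and $\dot z=Az$ in the gaps. As $g\to\infty$, $z/\alpha$ converges uniformly on $\Omega_N$ to $\delta\beta^N\Theta_Nu$. Fix $g$ so that $|z|\ge a\alpha$ on the copy of $F$ in $\Omega_N$.

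At each point of this copy, at least one of the two solutions has $|x|\ge a\alpha$. Hence one of them does so on a subset of measure $bV$. Keep that solution. The set $\Omega_N$ is unread, and the duration of the construction depends only on the move and on $V$.

\subsection{Extraction of the Exponent}

Suppose that a finite list of moves has $\prod a_i\ge1$ and $\prod b_i\ge1$. Start from a nonzero constant history on a sufficiently long interval, of length $V$. Execute the list repeatedly, shrinking the unread set to measure $V$ after each pass. A move reads only times belonging to itself or its predecessor, so the delay is bounded. The solution does not tend to zero, which is impossible.

By rational approximation of the weights, the convex hull of the points $(\log a,\log b)$ therefore misses the open positive quadrant. Separation gives $\theta_0,\theta_1\ge0$, not both zero, with $\theta_0\log a+\theta_1\log b\le0$ for all moves.

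Take $N=0$, $\Omega=[0,2]$, $E=[0,s]$, $F=[1,2]$, and $u$ a constant unit vector on $E$. This shows that $(cs,1/(4s))$ is a move for small $s$. Letting $s\to0$ gives $\theta_1\le\theta_0$. Thus $ab^\theta\le1$ for every move, where $\theta=\theta_1/\theta_0\in[0,1]$.

Apply this with $F=\{|\Theta_Nu|\ge s\}$. Whenever $|u|\le1_E$ and $\lambda(F)>0$, it gives
\[
s\,\lambda(F)^\theta\le(8/\delta)\,\beta^{-N}\lambda(E)^\theta .
\]
So each matrix entry of $\Theta_N$ has restricted weak type $(q_0,q_0)$ with constant $C\beta^{-N}$, where $q_0=1/\theta\in[1,\infty]$.

We use the following form of the Marcinkiewicz theorem \cite[Theorem 1.4.19]{grafakos}. Restricted weak-type constants $M_0,M_1$ at exponents $q_0\ne q_1$ imply an $L^q$ norm of at most $C(q_0,q_1,\vartheta)M_0^{1-\vartheta}M_1^\vartheta$, where $1/q=(1-\vartheta)/q_0+\vartheta/q_1$ and $0<\vartheta<1$. Choose $q_1\in\{2,3\}\setminus\{q_0\}$, $M_1=C^{N+1}$, and $\vartheta$ small. Then $1<q<\infty$, and the $L^q$ norm of $\Theta_N$ decays geometrically in $N$, uniformly in $\Omega$ and $R$.

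Finally, with $d=\dot e-Ae-BRe$, one has $e=\sum_{j\le N}\Theta_jd+\Theta_NBRe$. Letting $N\to\infty$ proves \eqref{eq:lingain}.\qed

\section{Gain of the Nonlinear System}\label{app:nonlin}

This appendix proves Lemma \ref{lem:nonlin} by turning loops that violate \eqref{eq:gain} into a $\delta$-solution that violates S2.

Let $\delta\le1$ be a stability margin, and decrease $\kappa_1$ so that $\kappa<\kappa_1\le\kappa+\delta/2$. Fix the following constants, in order:
\begin{itemize}
\item $\eps\in(0,1)$, small in terms of $A,B,G,\kappa_1$;
\item $r\in(0,1)$, such that $\|Df(x,y)-Df(0,0)\|\le\eps$ for $|x|,|y|\le2r$;
\item $\eta>0$, such that $\eta/\eps$ is sufficiently small compared with $\delta r$.
\end{itemize}
Partition $X$ into finitely many cells of diameter at most $\eta$.

If \eqref{eq:gain} fails, there is a sequence of loops and delay operators with
\[
S:=\|x\|_q^q>0,\qquad\|\dot x-f(x,Rx)\|_q^q=o(S).
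\]
The sequence index is suppressed. Repeating each loop together with its operator, we may assume $S\to\infty$. Append a long interval on which $x=0$, and spread all times outside $D$, including the new ones, over it. Since $\kappa_1>1$, we may then assume that $T$ is an integer and that $Rx=x\circ\sigma$, where $\sigma:[0,T]\to[0,T]$ has load $\kappa_1$.

\subsection{Removal of Rare Inputs}

Where $|x|,|x\circ\sigma|\le r$, the field differs from its linearization by at most $\eps(|x|+|x\circ\sigma|)$. The other times have measure at most $(1+\kappa_1)\lambda\{|x|>r\}$, and the difference is bounded there. For small $\eps$, \eqref{eq:lingain} thus gives $S\le C\lambda\{|x|>r\}+o(S)$.

Pass to a subsequence on which $\lambda\{x\in Z\}/S$ converges in $[0,\infty]$ for each cell $Z$. Call $Z$ \textbf{heavy} if the limit is positive. Some heavy cell $Z_*$ contains a point $y_*$ with $|y_*|>r$. Put $y=x\circ\sigma$ where this value lies in a heavy cell, and $y=y_*$ elsewhere. The change occurs on a set of measure $o(S)$. So $y$ takes values only in heavy cells, and $w=\dot x-f(x,y)$ satisfies
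\begin{equation}\label{eq:small}
\|y-x\circ\sigma\|_q^q+\|w\|_q^q=o(S).
\end{equation}

\subsection{A Periodic Reference}

We construct disjoint half-open intervals $I_1,\dots,I_m\subset[0,T]$ of a common length $L\ge1$, with union $\Omega$, together with a permutation $i\mapsto i^+$ and a function $\bar x:\Omega\to X^\eta$. This function is Lipschitz on each interval, and its final value on $I_i$ is its initial value on $I_{i^+}$. With $\bar w=\dot{\bar x}-f(\bar x,y)$, it satisfies
\begin{equation}\label{eq:ref}
\lambda([0,T]\setminus\Omega)+\|\bar x-x\|_{L^q(\Omega)}^q+\|\bar w\|_{L^q(\Omega)}^q=o(S),\qquad\int_{I_i}|\bar w|\le C\eta .
\end{equation}

\emph{Under A3,} take $m=1$ and $L=T$. Let $\bar x$ be a $T$-periodic solution of $\dot{\bar x}=f(\bar x,y)$ in $X$, which exists by Brouwer's theorem. Apply \eqref{eq:fading} to the periodic extensions, starting in the distant past. Young's inequality gives $\|\bar x-x\|_q\le C\|w\|_q$, and \eqref{eq:ref} follows.

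\emph{Otherwise,} networks are available, and we take $L=1$. Discard each interval $[k,k+1)$, $k$ an integer, on which $\int|w|^q>\eta^q$. There are $o(S)$ such intervals. Since $S\to\infty$, the others form $o(S)$ maximal runs.

In a run $[a,b]$, let $a'$ be the last integer for which $x(a')$ shares a cell with $x(a)$. Keep the possibly empty piece $[a,a')$. If $a'<b$, discard $[a',a'+1)$ and repeat from $a'+1$. No cell is a starting cell twice. Each run therefore yields a bounded number of pieces and of discarded intervals.

Close each nonempty piece by adding a linear function of size at most $\eta$ on its last unit interval. Let $\bar x$ be the result, and let the permutation run cyclically through the unit intervals of each piece. Only $o(S)$ intervals were discarded or altered, so \eqref{eq:ref} holds.

\subsection{Tracking the Reference}

Consider $m$ units, and let unit $i$ traverse $I_i,I_{i^+},\dots$ periodically in both time directions. This identifies each \textbf{generation} $\Gamma_j=\Gamma_{[jL,(j+1)L)}$ with $\Omega$. In this way $x,\bar x,y,\bar w$ become functions on the network, and $\bar x$ is Lipschitz along each unit.

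Let $\bar\sigma$ send the copy of $t$ in $\Gamma_j$ to the copy of $\sigma(t)$ in $\Gamma_{j-1}$. It is defined when $\sigma(t)\in\Omega$. Where it is defined, put $\bar Re=e\circ\bar\sigma$ and $d=|\bar x\circ\bar\sigma-y|$. Elsewhere put $\bar Re=0$ and $d=1$. By \eqref{eq:small} and \eqref{eq:ref},
\[
\Delta:=C_*\big\|d+|\bar w|\big\|_{L^q(\Omega)}^q=o(S),
\]
where $C_*$ is a constant, determined below, that does not depend on the loop.

We construct a trajectory $\xi$ with history $\bar x$, one generation at a time, so that $e=\xi-\bar x$ satisfies
\begin{equation}\label{eq:ind}
\|e\|_{L^q(\Gamma_j)}^q\le\Delta\qquad\forall j .
\end{equation}
Assume this has been done before generation $j\ge0$.

\emph{The source map.} Let $D$ be the set where $\bar\sigma$ is defined and $|\xi\circ\bar\sigma-y|\le2\eta/\eps$. On $D\cap\Gamma_j$, use $\bar\sigma$. For each heavy cell $Z$, spread the part of $\Gamma_j\setminus D$ where $y\in Z$ over
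\[
U_Z=\{s\in\Gamma_{j-1}:\ x(s)\in Z,\ |\xi(s)-x(s)|\le\eta\}.
\]
Outside $D$ one has $|\bar Re|+d>2\eta/\eps$. Chebyshev's inequality, \eqref{eq:ref} and the induction hypothesis give
\[
\lambda(\Gamma_j\setminus D)=o(S),\qquad\lambda(U_Z)\ge\lambda\{t\in[0,T]:x(t)\in Z\}-o(S)\ge cS,
\]
uniformly in $j$. The sets $U_Z$ are disjoint. For a loop far enough along the sequence, chosen independently of $j$, the source map therefore has load $\kappa_1+\delta/2\le\kappa+\delta$. Its delay is at most $2L$.

Let $y'$ be the value of $\xi$ that is read, and put $R'e=1_D\bar Re$. Outside $D$ one has $|y'-y|\le2\eta$. Hence, everywhere,
\begin{equation}\label{eq:input}
|y'-y|\le2\eta/\eps,\qquad|y'-y-R'e|\le\eps|\bar Re|+d .
\end{equation}

\emph{The trajectory.} Define
\[
\dot\xi=\begin{cases}f(\xi,y')&\text{if }|\bar x|,|y|\le r,\\ f(\bar x,y)+Ae+B(y'-y)&\text{otherwise.}\end{cases}
\]
As long as $|e|\le r$, both cases give
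\begin{equation}\label{eq:error}
|\dot e-Ae-B(y'-y)|\le\eps(|e|+|y'-y|)+|\bar w| .
\end{equation}
Apply variation of constants from time zero, using that $A$ is Hurwitz and $\eps$ is small. The first bound of \eqref{eq:input} and the last bound of \eqref{eq:ref} give $|e|\le C\eta/\eps$, with $C$ independent of $j$ and of the loop. By the choice of $\eta$, the error never reaches $r$, and $\xi$ stays in $X^\delta$.

In the first case of the definition there is no disturbance. In the second, the disturbance is at most $C\eta/\eps\le\delta r/2$, while $|\xi|+|y'|\ge r/2$. So $\xi$ is a $\delta$-solution.

\emph{Closing the induction.} Put $\tilde e=\exp(\eps t/L)\,e$. Across a delay, the weight changes by a factor between $1$ and $\exp(2\eps)$. Since $L\ge1$, \eqref{eq:input} and \eqref{eq:error} give
\[
|\dot{\tilde e}-A\tilde e-BR'\tilde e|\le C\eps\big(|\tilde e|+|\bar R\tilde e|\big)+C\exp(\eps t/L)\,(d+|\bar w|),
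\]
with $C$ depending only on $B$. The error vanishes for $t\le0$. Thus $R'$ and $\bar R$ act on it as delay operators of load $\kappa_1$ on $\Gamma_{[0,(j+1)L]}$. Apply \eqref{eq:lingain} and absorb the first term on the right. This yields
\[
\exp(\eps qj)\,\|e\|_{L^q(\Gamma_j)}^q\le C\sum_{k=0}^j\exp(\eps q(k+1))\,\big\|d+|\bar w|\big\|_{L^q(\Omega)}^q .
\]
Summing the geometric series gives \eqref{eq:ind}, with $C_*$ independent of $j$ and of the loop.

The construction thus continues forever. In each generation $U_{Z_*}$ is nonempty, and $|\xi|\ge r-2\eta>0$ on it. This contradicts S2.\qed

\section{Construction of the Krasovskii Pair}\label{app:pair}

This appendix proves Lemma \ref{lem:pair}. The function $\phi$ comes from Kantorovich duality, and $v$ is a storage function in the sense of Willems \cite{willems}. In the linear case, take $X=\R^n$; then \eqref{eq:gain} follows from \eqref{eq:lingain}. In both cases $f$ is Lipschitz on $X^2$.

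\subsection{The Integrand}

The metric $\varrho(a,b)=\big||a|^{q-1}a-|b|^{q-1}b\big|$ is comparable to $(|a|+|b|)^{q-1}|a-b|$. In particular $|a-b|^q\le C\varrho(a,b)$. Let $\Psi$ be the set of functions $\psi:X\to[0,\infty)$ that vanish at $0$ and are $1$-Lipschitz for $\varrho$. It is convex, and compact for locally uniform convergence.

A \textbf{controlled path} consists of a Lipschitz curve $x$ and a bounded function $y$, both from $[0,T]$ to $X$. Write $w=\dot x-f(x,y)$. If $x$ is a loop, \eqref{eq:gain} and the bound $\|y\|_q\le\|y-Rx\|_q+\kappa\|x\|_q$ give
\begin{equation}\label{eq:transport}
\int|x|^q+|y|^q\le M\int|w|^q+M\int\varrho(y,Rx)
\end{equation}
for every $R$ of load $\kappa$, with a fixed $M$. Define
\[
J(x,y;\psi)=\int|x|^q+|y|^q+M\big(\kappa\psi(x)-\psi(y)-|w|^q\big).
\]

We first show that each controlled loop has $J\le0$ for some $\psi\in\Psi$. Approximate $y$ and $x$ uniformly, within $\eps$ for $\varrho$, by simple functions. Let them take values $y_i\in X$ and $x_j\in X$, $j\ge1$, on sets of measures $a_i$ and $b_j$. Put $x_0=0$. Finite LP duality equates
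\[
\min\Big\{\sum_{i,j}t_{ij}\varrho(y_i,x_j):\ t_{ij}\ge0,\ \sum_{j\ge0}t_{ij}=a_i,\ \sum_it_{ij}\le\kappa b_j\ (j\ge1)\Big\}
\]
with
\[
\max\Big\{\sum_ia_iu_i-\kappa\sum_{j\ge1}b_js_j:\ s_j\ge0,\ s_0=0,\ u_i\le s_j+\varrho(y_i,x_j)\Big\}.
\]
Split the $i$th level set into pieces of the optimal measures $t_{ij}$. Spread piece $j\ge1$ over the level set of $x_j$, and leave piece $0$ outside $D$. This defines an operator $R$ of load $\kappa$.

The optimal dual variables define $\psi=\min_{j\ge0}(s_j+\varrho(\cdot,x_j))\in\Psi$, with $\psi(y_i)\ge u_i$ and $\psi(x_j)\le s_j$. Hence
\[
\int\varrho(y,Rx)\le\int\big(\psi(y)-\kappa\psi(x)\big)+(3+\kappa)\eps T .
\]
Insert this in \eqref{eq:transport} and let $\eps\to0$, using compactness of $\Psi$. This proves the assertion.

Next, one $\psi$ works for all controlled loops. Otherwise, by compactness, some finite family of loops would admit no common $\psi$. Their values $(J_k(\psi))_k$, for $\psi\in\Psi$, would form a compact convex set disjoint from the nonpositive orthant. Strict separation and rational approximation would give integers $n_k\ge0$ with $\sum_kn_kJ_k>0$ on $\Psi$. Concatenating $n_k$ copies of each loop would then contradict the assertion above.

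The admissible $\psi$ thus form a nonempty compact convex set. In the linear case, this set is invariant under the commuting maps $\psi\mapsto|s|^{-q}\psi(s\,\cdot)$, $s\ne0$. The Markov--Kakutani theorem then gives a common fixed point. Fix an admissible $\psi$, taking this fixed point in the linear case, and put $\phi=M\psi$, extended continuously outside $X$.

\subsection{The Storage Function}

Let $v_0(a)$ be the supremum of $J$ over controlled paths from $a$ to $0$. Then $v_0(0)=0$, and
\begin{equation}\label{eq:dp}
v_0(a)\ge J+v_0(b)
\end{equation}
for every controlled path from $a$ to $b$. Traverse the segment from $a$ to $b$ at speed $|a|+|b|$, with $y=0$. This gives $J\ge-C(|a|+|b|)^{q-1}|a-b|$. Hence $v_0$ is finite, and $|v_0(a)-v_0(b)|\le C\varrho(a,b)$.

At an interior point where $v_0$ is differentiable, apply \eqref{eq:dp} to a short solution with constant $y$ and $w=0$. For almost every $x\in X$ and all $y\in X$, we obtain
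\begin{equation}\label{eq:ae}
\nabla v_0(x)\cdot f(x,y)+\kappa\phi(x)-\phi(y)\le-|x|^q-|y|^q .
\end{equation}

Let $\chi$ be a smooth probability density supported in the unit ball, with support so small that $|x|u$ is interior to $X$ for all $x\in X$ and $u\in\operatorname{supp}\chi$. For small $\eps>0$, put
\[
v(x)=\int v_0(x')\,\chi(u)\,du,\qquad x'=(1-\eps)x+\eps|x|u .
\]
The points $x'$ are interior to $X$. So $v$ is defined near $X$, and a change of variables shows that it is smooth away from $0$. Moreover $|x'-x|\le2\eps|x|$, and
\[
\nabla v(x)=\int\nabla v_0(x')\,\chi(u)\,du+O(\eps|x|^{q-1}).
\]
Thus \eqref{eq:K1} holds, and $v$ is $C^1$ at the origin because $q>1$. Average \eqref{eq:ae} over the points $x'$, and replace $f(x',y)$ and $\phi(x')$ by $f(x,y)$ and $\phi(x)$. The total error is at most $C\eps(|x|^q+|y|^q)$, so \eqref{eq:K2} holds for small $\eps$.

Finally, suppose that the solution of $\dot x=f(x,0)$ from $a$ stays in $X$ and tends to zero. Since $|x(t)|\ge e^{-Ct}|a|$, integration of \eqref{eq:K2} gives
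\[
v(a)\ge c\int_0^\infty|x|^q\,dt\ge c|a|^q .
\]
This applies near the origin because $A$ is Hurwitz, and on all of $X$ under A3.\qed

\end{document}
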